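# THE ACCURACY COST OF LOW-RANK FORGETTING: WHEN COMPACT UNLEARNING ALLOWS ONLY ONE GRADIENT STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In bilinear ridge regression, a low-rank update cannot reproduce the effect of deleting one observation. Could another training algorithm, architecture or adapter remove this obstruction? We determine exactly how much accuracy its removal costs. For Gaussian feature pairs and a sample size proportional to the number of unknowns, we find the smallest asymptotic risk compatible with each level of disagreement with retraining. The minimum ranges over all learners that are stable in mean square. It allows every update of sublinear rank, and every short patch to a model of any architecture that is much smaller than its training set. Rank-one updates attain it. Vanishing disagreement limits a learner to the accuracy of a single gradient step, and Bayes-optimal accuracy forces at least the disagreement known for ridge regression. The one-step limit extends to nonlinear responses, for some of which it rules out learning altogether. Stability cannot be omitted. A randomized rounding of a $d\times d$ ridge estimate has nearly optimal risk and exact corrections of expected rank $O(\sqrt d)$. We prove a matching lower bound for general-purpose rounding through a noise-sensitivity inequality in the rank metric.

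## 1 INTRODUCTION

Low-rank adapters (Hu et al., 2022) are a common way to edit a model after a deletion request (Cha et al., 2025; Prakash et al., 2026). Anonymous (2027) showed that they can fail even in a quadratic problem. In ridge regression with predictor $x^\top Wz$ and $W\in\mathbb R^{d\times d}$, every update of rank $o(d)$ misses a fixed fraction $\chi$ of the squared change caused by retraining.

That theorem concerns one estimator and one form of update. A designer who expects deletion requests can change both. We ask: *how accurate can a model be if it is trained so that compact updates reproduce retraining?*

We keep the Gaussian feature pairs, the regime $d^2/n\to\gamma$, and the comparison with the predictions of the retrained model. The learner is arbitrary, provided that deleting one observation has mean squared effect $O(1/n)$. An oracle may choose the update. Suppose the updated model must match retraining to mean squared error $e/n$. For noise variance $\sigma^2$, we prove that the best asymptotic risk is

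$$\mathcal R(e):=\inf_{c}\Big\{(1-c_1)^2+\sum_{\ell\ge1}\omega_\ell(c)\ :\ \sum_{\ell\ge2}(\ell-1)\,\omega_\ell(c)\le e\Big\},\tag{1}$$

where $c=(c_\ell)_{\ell\ge1}$ ranges over real sequences and

$$\omega_\ell(c):=\gamma^\ell\big[(c_\ell+c_{\ell+1})^2+\sigma^2c_\ell^2\big].$$

At $e=0$, the optimal learner is a multiple of $\sum_i y_ix_iz_i^\top$, which is one gradient step from zero. Every improvement on that step creates a deletion effect that compact updates cannot express. At the other end of the curve, (1) recovers $\chi$. The error found for ridge regression is therefore the least that any stable Bayes-optimal learner can have.

Section 5 proves the one-step limit for general responses. Section 6 shows how an unstable learner escapes it, and determines the best rank that rounding can guarantee.

## 2 Related Work

The closest result is that of Anonymous (2027). It gives the error of ridge regression at every positive rank, whereas we optimize over learners at sublinear rank. Its auxiliary matrix, a centered Hessian applied to the deleted feature, is the model for our test directions. We extend these directions to all orders and show that short patches miss them as well.

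Cao and Yang (2015) proposed sums over observations as a design for unlearning. Our theorem gives a converse in this model: among stable learners with exact compact updates, a single sum is optimal. Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) study the storage needed to reproduce a prescribed learner or to solve a prescribed learning task. Our patches resemble the tickets of Ghazi et al. Regehr et al. (2026) and Xie et al. (2026) obtain minimax rates for unlearning without constraining the size of the update. Chakraborty et al. (2026) study the statistical cost of stability. Here the stability constant can be arbitrarily large, and the cost comes from the form of the update.

Our path statistics are of the kind used in higher-order influence functions (Robins et al., 2008) and by Kong and Valiant (2018). Integration by parts in the unknown parameter also underlies the score attack of Cai et al. (2023). The rounding construction applies the ball carving of Charikar et al. (1998) to each row; see also Kindler et al. (2008). Its lower bound follows the idea of smoothing and thresholding used by Neeman (2014) for sets. We replace level sets by a filtration of subspaces in the manner of Harder and Narasimhan (1975).

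## 3 Stable Learners and Compact Updates

Set $p:=d^2$. We identify $d\times d$ matrices with vectors in $\mathbb R^p$ and write $|\cdot|$ for the Euclidean or Frobenius norm. Let $f_W(x,z):=x^\top Wz$.

**Assumption 1** (Gaussian pairs and a Gaussian target)**.** The vectors $x_i,z_i\sim\mathcal N(0,I_d)$, $1\le i\le n$, and the target $w\sim\mathcal N(0,I_p/p)$ are independent, and $p/n\to\gamma\in(0,\infty)$.

Write $\phi_i:=x_iz_i^\top$ and $u_i:=\langle w,\phi_i\rangle$. Except in Section 5, the responses are

$$y_i=u_i+\sigma\xi_i,\tag{2}$$

with fixed $\sigma>0$ and independent $\xi_i\sim\mathcal N(0,1)$.

A learner maps the sample $D$ and an independent seed to a predictor $f$, which need not be bilinear. Let $f_{-j}$ be its output with the same seed and without observation $j$. Let $g_j$ be the predictor obtained by updating $f$ for that deletion. With $\|\cdot\|_{\rm test}$ the $L^2$ norm over a fresh Gaussian pair, define

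$$R_d:=\mathbb E\|f-f_w\|_{\rm test}^2,\quad s_d:=\sum_j\mathbb E\|f_{-j}-f\|_{\rm test}^2,\quad e_d:=\sum_j\mathbb E\|g_j-f_{-j}\|_{\rm test}^2.$$

The zero predictor has risk $R_d=1$. The ratio $e_d/s_d$ is the relative deletion error.

The learner is **stable** if $\sup_d s_d<\infty$. This requirement costs little by itself. Averaging any learner with bounded outputs over subsamples of size $(1-\epsilon)n$ gives $s_d=O(1/\epsilon)$ (Soloff et al., 2024, Theorem 6). By convexity, the resulting risk is at most that of the original learner at the smaller sample size.

Let $[f]:=\mathbb E_{x,z}[f(x,z)xz^\top]$ be the bilinear coefficient of $f$, so that $[f_W]=W$. The updates are **compact** if either of the following conditions holds.

**(a) Low rank.** Every $[g_j]-[f]$ has rank at most $r_d=o(d)$.

**(b) Short patch.** The predictor $f$ is determined by the seed and a stored state $\theta$ of $o(nd)$ bits. Each $g_j$ is determined by the seed, $\theta$, the index $j$, the deleted observation and a patch of $o(d^2)$ bits.

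The update or patch may be computed from the entire sample and the retrained model.

Condition (b) places no restriction on architecture. With $O(\log d)$ bits per parameter, it covers any adapter with $o(d^2/\log d)$ parameters on any network with $o(d^3/\log d)$ parameters. With an empty patch, it covers gradient ascent on the deleted observation and Newton steps that use stored diagonal or Kronecker-factored curvature. Both budgets are sharp up to logarithms. To polynomial precision, $O(nd\log d)$ bits store the sample and $O(d^2\log d)$ bits describe a retrained matrix.

## 4 Exact Trade-off for Gaussian Responses

**Theorem 1** (Minimum risk at a prescribed deletion error)**.** *Under Assumption 1 and (2), fix $e\ge0$.*

*(i) Every stable learner with compact updates and $\limsup e_d\le e$ satisfies $\liminf R_d\ge\mathcal R(e)$.*

*(ii) For every $\epsilon>0$, there is a deterministic stable bilinear learner with rank-one updates such that $\lim e_d\le e$ and $\lim R_d\le\mathcal R(e)+\epsilon$. Its update for observation $j$ adds a multiple of $x_jz_j^\top$.*

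Once the learner is optimized, no compact update improves on moving along the deleted feature.

### 4.1 The two ends of the curve

Put $\lambda:=\gamma\sigma^2$. Let $\beta\in(0,1)$ be the smaller root of $\gamma\beta^2-(1+\gamma+\lambda)\beta+1=0$, and define

$$\chi:=\gamma\beta^2,\qquad s_*:=\frac{\beta(1-\beta)}{1-\chi},\qquad e_*:=\chi s_*.$$

**Corollary 2** (One gradient step and the Bayes risk)**.** *We have*

$$\mathcal R(0)=\frac{\gamma+\lambda}{1+\gamma+\lambda}.$$

*This value is attained, with $e_d=0$, by $W=\frac1{(1+\gamma+\lambda)n}\sum_iy_ix_iz_i^\top$. The limiting Bayes risk is $1-\beta$, and $\mathcal R(e)=1-\beta$ if and only if $e\ge e_*$.*

The constant $\chi$ is that of Anonymous (2027) at the Bayes-optimal regularization.

For example, $\gamma=1/2$ and $\sigma=0.1$ give a Bayes risk of about $0.0098$, with $s_*\approx0.019$ and $\chi\approx0.49$. Requiring $e_d\to0$ raises the risk to about $0.336$.

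Theorem 1 also applies along subsequences. Hence, for any stable bilinear learner with $\limsup R_d<\mathcal R(0)$, there are $\rho,\epsilon>0$ such that all updates of rank at most $\rho d$ leave $e_d/s_d\ge\epsilon$ for large $d$.

### 4.2 Why the deletion error has weight $\ell-1$

An accurate estimator must correct for the fluctuations $E_i:=\phi_i\phi_i^\top-I$ of the empirical Hessian. This produces terms such as $E_{i_1}\cdots E_{i_{\ell-1}}\phi_{i_\ell}y_{i_\ell}$, which pass through $\ell$ distinct observations.

The deleted observation can occupy any of the $\ell$ positions. In the first position, its contribution is asymptotically a multiple of $\phi_j$, which a rank-one update removes. In each of the other $\ell-1$ positions, its contribution passes through the Hessian fluctuation of the retained sample. Appendix B shows that the result is asymptotically orthogonal to every compact update.

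An arbitrary learner need not have such an expansion, so we project it onto these terms. Since it sees $w$ only through the responses, its signal and noise coefficients satisfy a linear relation. Two applications of Bessel's inequality then give the objective and the constraint in (1).

## 5 General Response Models

**Assumption 2** (Regular responses)**.** Given $w$ and the features, the responses are independent, and $y_i$ has density $P(\cdot\mid u_i)$ with respect to a fixed $\sigma$-finite measure. The density is positive and continuously differentiable in $u$. Its score $h(u,y):=\partial_u\log P(y\mid u)$ satisfies $\mathbb E[h\mid u]=0$ and $\sup_u\mathbb E[|h|^q\mid u]<\infty$ for every $q\ge1$.

This includes logistic responses and smooth Lipschitz links with Gaussian noise. For $U\sim\mathcal N(0,1)$ and $Y\sim P(\cdot\mid U)$, define

$$t(y):=\mathbb E[U\mid Y=y],\qquad\kappa:=\mathbb E\,t(Y)^2.$$

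**Theorem 3** (The one-step limit)**.** *Under Assumptions 1 and 2, every stable learner with compact updates and $e_d\to0$ satisfies*

$$\liminf R_d\ge\frac{\gamma}{\gamma+\kappa}.$$

*The learners $W=\frac1{(\gamma+\kappa)n}\sum_it_L(y_i)x_iz_i^\top$, where $t_L$ clips $t$ to $[-L,L]$, are stable and have exact rank-one updates. Their limiting risks tend to this bound as $L\to\infty$.*

The proof shows that such a learner can, in effect, weight an observation by its label but not by how well the observation is already predicted.

For example, take a binary response with

$$P(1\mid u)=\tfrac12+\tfrac18\big(\sin2u-2e^{-3/2}\sin u\big).$$

The target is identifiable, but $\kappa=0$. At every fixed sample ratio, no stable learner with compact updates and $e_d\to0$ improves on the zero predictor.

## 6 When the Learner Is Not Stable

A learner can also replace a small change in every row by a large change in a few rows. Call a seeded measurable map $\Psi:\mathbb R^{d\times d}\to\mathbb R^{d\times d}$ an **$\eta$-rounding** if $\mathbb E|\Psi(W)-W|^2\le\eta^2$ for every $W$. Define

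$$r(\delta,\eta):=\inf_\Psi\ \sup_{|W-W'|\le\delta}\mathbb E\operatorname{rank}\big(\Psi(W)-\Psi(W')\big),$$

where both evaluations use the same seed.

**Theorem 4** (Optimal rounding in the rank metric)**.** *For all $d\ge1$ and $\delta,\eta>0$,*

$$\frac1{20000}\min\Big\{d,\frac{d^{3/2}\delta}{\eta}\Big\}\le r(\delta,\eta)\le\min\Big\{d,\frac{2d^{3/2}\delta}{\eta}\Big\}.$$

*Under Assumption 1 and (2), rounding the posterior mean gives a bilinear learner whose risk exceeds the Bayes risk by at most $\eta^2$. Its exact retraining corrections have expected rank at most $2\sigma^{-2}\sqrt{1+\sigma^2}\,\sqrt d/\eta$.*

Thus a nearly Bayes-optimal learner needs linear rank if it is stable, while expected rank $O(\sqrt d)$ suffices if it is not. One ridge deletion has size of order $1/d$. At that scale and fixed $\eta$, no rounding guarantees $o(\sqrt d)$. The lower bound concerns roundings that work for all nearby pairs. We do not prove it for every unstable learner.

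## 7 Conclusion

Among stable learners in this model, the rank cost of forgetting is a consequence of accuracy. Formula (1) gives the exact trade-off, and neither a different architecture nor a different compact update improves it.

These results compare predictions with retraining under the same seed. They do not address guarantees that compare only output distributions. The trade-off at ranks proportional to $d$ and the minimum rank over all unstable learners remain open.

# A Notation and Common Estimates

### A.1 Moments

Write $V=O_*(a)$ if the $L^q$ norm of $|V|$ is $O(a)$ for every fixed $q<\infty$, uniformly in sample indices.

For a fixed matrix $v$, the variable $\langle\phi_i,v\rangle$ is a sum of products of independent Gaussians, weighted by the singular values of $v$. It therefore has subexponential norm at most $C|v|$. Also $|\phi_i|^2/p\to1$ in every $L^q$. For $E_i:=\phi_i\phi_i^\top-I_p$, this and a direct Gaussian calculation give

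$$\mathbb EE_i=0,\qquad\mathbb EE_i^2=\big((d+2)^2-1\big)I,\qquad E_iv=O_*(d|v|).\tag{A.1}$$

Let $S:=n^{-1}\sum_i\phi_i\phi_i^\top$. We use the following case of Adamczak et al. (2011, Theorem 1 and Remark 2). Suppose $n\asymp p$ independent vectors in $\mathbb R^p$ have uniformly subexponential marginals, and their norms are all $O(\sqrt p)$ with probability at least $1-e^{-\sqrt p}$. Then their empirical second-moment matrix has bounded operator norm with probability at least $1-2e^{-c\sqrt p}$.

Gaussian norm tails verify the norm condition for the $\phi_i$. On the exceptional event we use $\|S\|_{\rm op}\le\operatorname{tr}S=O_*(p)$. Hence

$$\|S\|_{\rm op}=O_*(1).\tag{A.2}$$

For all scalars $b_i$, we also have

$$\Big|\frac1n\sum_ib_i\phi_i\Big|^2\le\|S\|_{\rm op}\,\frac1n\sum_ib_i^2.\tag{A.3}$$

### A.2 Reduction to matrices

For random vectors, set $\langle V,V'\rangle_{\mathbb E}:=\mathbb E\langle V,V'\rangle$. For families indexed by the deleted observation, set $\langle T,T'\rangle_n:=\sum_j\mathbb E\langle T^j,T'^j\rangle$. The associated norms are $\|\cdot\|_{\mathbb E}$ and $\|\cdot\|_n$.

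Put $W:=[f]$, $\Delta^j:=[f_{-j}]-W$ and $B^j:=[g_j]-W$. The functions $x_az_b$ are orthonormal, so

$$\|W-w\|_{\mathbb E}^2\le R_d,\qquad\|\Delta\|_n^2\le s_d,\qquad\|B-\Delta\|_n^2\le e_d.$$

In the lower bounds, we pass to a subsequence on which $R_d$ tends to its lower limit, which we may assume finite. Then $W$ and $B$ are bounded in these norms. Further limits are taken along a free ultrafilter on that subsequence, so all bounded real sequences converge.

Suppose that $T^j$ has conditional mean zero given $w$, the seed and the observations other than $j$. Then it is orthogonal to $[f_{-j}]$, and therefore

$$\Big\langle W,\sum_jT^j\Big\rangle_{\mathbb E}=\langle B-\Delta,T\rangle_n-\langle B,T\rangle_n.\tag{A.4}$$

# B Compact Updates Miss the Hessian Fluctuation

The next lemma holds for both response models.

**Lemma S1.** *Let $I,J$ be disjoint deterministic index sets. Let $\mathcal G$ be generated by $w$, the seed and the observations outside $I$. Let $G$ be a $\mathcal G$-measurable matrix with $\|G\|_{\rm op}=O_*(1)$. Let $a_i\in[-1,1]$ and $\zeta_j=O_*(1)$ be arbitrary random scalars, and define*

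$$Z:=\frac1n\sum_{i\in I}a_iE_i,\qquad T^j:=\mathbf 1_{\{j\in J\}}\frac{\zeta_j}nZG\phi_j.$$

*If the updates are compact and $\|B\|_n=O(1)$, then $\langle B,T\rangle_n\to0$. The convergence is uniform over choices satisfying the same moment bounds.*

*Proof.* Let $\widehat B^j:=B^j/|B^j|$, with $0/0=0$, and let $v_j:=G\phi_j/\sqrt n$. Cauchy–Schwarz gives

$$\langle B,T\rangle_n^2\le\|B\|_n^2\ \frac1n\sum_{j\in J}\mathbb E\big[\zeta_j^2\langle\widehat B^j,Zv_j\rangle^2\big].$$

Both $\zeta_j$ and $Zv_j$ are $O_*(1)$. By Hölder's inequality, it suffices to prove

$$\frac1n\sum_{j\in J}\mathbb E|\langle\widehat B^j,Zv_j\rangle|\to0.\tag{B.1}$$

Rounding each $a_i$ to a multiple of $1/d$ changes $Z$ by at most $(\|S\|_{\rm op}+1)/d$ in operator norm. We may thus assume that the weights are rounded. Let $\Theta$ consist of these weights and, in case (b), the state $\theta$. It takes at most $e^{o(nd)}$ values.

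*Replacing the features.* Given $\mathcal G$, the vector $X:=(x_i,z_i)_{i\in I}$ is standard Gaussian. Its law given $(\mathcal G,\Theta)$ has expected relative entropy $o(nd)$ with respect to that Gaussian, because this expectation is the conditional mutual information between $X$ and $\Theta$.

Talagrand (1996) proved that the squared quadratic Wasserstein distance to a standard Gaussian is at most twice the relative entropy. Conditional optimal couplings therefore give a standard Gaussian $\widetilde X$, independent of $(\mathcal G,\Theta)$, with

$$\mathbb E|X-\widetilde X|^2=o(nd).$$

Define $\widetilde\phi_i$ and $\widetilde Z$ from $\widetilde X$, keeping the weights. Let $\Phi,\widetilde\Phi$ have columns $\phi_i,\widetilde\phi_i$ for $i\in I$. With probability tending to one, all the Gaussian feature vectors have norm at most $2\sqrt d$. On this event $|\Phi-\widetilde\Phi|^2\le8d|X-\widetilde X|^2$. By (A.2),

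$$|Z-\widetilde Z|\le\frac{\|\Phi\|_{\rm op}+\|\widetilde\Phi\|_{\rm op}}n|\Phi-\widetilde\Phi|=o_{\mathbb P}(d).$$

Consequently,

$$\frac1n\sum_{j\in J}|(Z-\widetilde Z)v_j|^2\le\frac{|Z-\widetilde Z|^2\,\|G\|_{\rm op}^2\|S\|_{\rm op}}n=o_{\mathbb P}(1).$$

The left side is $O_*(1)$, so its mean tends to zero. We may replace $Z$ by $\widetilde Z$ in (B.1).

*Counting update directions.* Condition on $(\mathcal G,\Theta)$. This fixes $v_j$ and the weights. It also fixes a set $\mathcal B_j$ in the unit ball that contains $\widehat B^j$.

For fixed $\epsilon>0$, this set has an $\epsilon$-net of size at most $e^H$, with $1\le H=o(n)$. In case (b), count the patches. In case (a), the unit matrices of rank at most $r$ have a net of size $(9/\epsilon)^{(2d+1)r}$ (Candès and Plan, 2011, Lemma 3.1).

For a unit vector $v$, write $b_i:=\langle\widetilde\phi_i,v\rangle$. Then

$$\widetilde Zv=\frac1n\sum_{i\in I}a_i\big(b_i\widetilde\phi_i-\mathbb E[b_i\widetilde\phi_i]\big),\qquad\mathbb E|\widetilde Zv|^2\le C.$$

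Split each summand according to whether $|b_i|\le L$, centering both parts. The part with $|b_i|>L$ has mean squared norm at most

$$\frac{\mathbb E[b_i^4|\widetilde\phi_i|^2]}{nL^2}\le\frac C{L^2}.$$

In the other part, the inner product of each summand with a net point has subexponential norm at most $CL$. Bernstein's inequality and a union bound give

$$\mathbb E\sup_{b\in\mathcal B_j}|\langle b,\widetilde Zv\rangle|\le C\Big(\epsilon+\frac1L+L\sqrt{\frac Hn}+\frac{LH}n\Big).$$

Multiply by $|v_j|$ and average. Letting $d\to\infty$, and then $L\to\infty$ and $\epsilon\to0$, proves (B.1). The argument applies to every sequence of admissible choices, which gives uniformity. □

# C Path Statistics

Assume (2). For a tuple $\mathbf i=(i_1,\dots,i_\ell)$ of distinct indices, define

$$A(\mathbf i):=E_{i_1}\cdots E_{i_\ell}w,\qquad N(\mathbf i):=E_{i_1}\cdots E_{i_{\ell-1}}\phi_{i_\ell}\xi_{i_\ell}.$$

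Let $A_\ell:=n^{-\ell}\sum_{\mathbf i}A(\mathbf i)$. Let $A^j_{\ell,k}$ be the part of this sum with $i_k=j$, so that $\sum_jA^j_{\ell,k}=A_\ell$. Define $N_\ell$ and $N^j_{\ell,k}$ in the same way, and set $A_0:=w$ and $N_0:=0$. A superscript $-j$ restricts a sum to tuples avoiding $j$. The length $\ell$ is fixed as $d\to\infty$.

**Lemma S2** (Orthogonality)**.** *The vectors $A_\ell$ for $\ell\ge0$ and $N_\ell$ for $\ell\ge1$ are asymptotically orthogonal for $\langle\cdot,\cdot\rangle_{\mathbb E}$. The families $A_{\ell,k}$ and $N_{\ell,k}$, $1\le k\le\ell$, are asymptotically orthogonal for $\langle\cdot,\cdot\rangle_n$. In each case, the squared norm tends to $\gamma^\ell$.*

*Proof.* Integrating out the noise shows that every $A$ term is orthogonal to every $N$ term. Given $w$, each term is centered in each of its triples $(x_i,z_i,\xi_i)$. Terms with different index sets are therefore orthogonal. For two orderings of the same set, we claim that

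$$\langle A(\mathbf i),A(\mathbf i')\rangle_{\mathbb E}=p^\ell\big(\mathbf 1_{\{\mathbf i=\mathbf i'\}}+o(1)\big),\tag{C.1}$$

and likewise for $N$.

The base cases are $\mathbb E|w|^2=1$ and $\mathbb E|\phi_i\xi_i|^2=p$. If $i_1=i_1'$, integrate $E_{i_1}^2$ using (A.1) and apply induction.

If $i_1\ne i_1'$, write the first term as $\zeta\phi_{i_1}-v$, where $v$ is the product without its first factor and $\zeta=\langle\phi_{i_1},v\rangle$. By independence and (A.1), both $v$ and $\zeta$ are $O_*(d^{\ell-1})$. Write the second term in the same way. Since $\langle\phi_{i_1},\phi_{i_1'}\rangle=O_*(d)$, their inner product is $O_*(d^{2\ell-1})$.

This proves (C.1). Summing over tuples proves the lemma. □

**Lemma S3** (Signal and noise given the sample)**.** *For every $\ell\ge0$, in $\|\cdot\|_{\mathbb E}$,*

$$\mathbb E[A_\ell\mid D]=\frac1{\gamma\sigma}\mathbb E[N_{\ell+1}+\gamma N_\ell\mid D]+o(1).$$

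*Proof.* The posterior score of $w$ is $-pw+\sigma^{-1}\sum_j\xi_j\phi_j$, and its conditional mean is zero. The matrix $M_\ell:=n^{-\ell}\sum_{\mathbf i}E_{i_1}\cdots E_{i_\ell}$, with $M_0=I$, is determined by $D$. Hence

$$\mathbb E[A_\ell\mid D]=\frac n{p\sigma}\mathbb E[M_\ell N_1\mid D].$$

Separating the terms in which the index of $N_1$ repeats an index of $M_\ell$ gives

$$M_\ell N_1=N_{\ell+1}+n^{-\ell-1}\sum_{k=1}^\ell\sum_{\mathbf i}V_k(\mathbf i),\qquad V_k(\mathbf i):=E_{i_1}\cdots E_{i_\ell}\phi_{i_k}\xi_{i_k}.$$

Each $V_k(\mathbf i)$ is centered in each of its triples. Any such terms satisfy

$$\Big\|\sum_{\mathbf i}V(\mathbf i)\Big\|_{\mathbb E}^2\le\ell!\sum_{\mathbf i}\|V(\mathbf i)\|_{\mathbb E}^2.\tag{C.2}$$

For $k=\ell$, we have $V_\ell(\mathbf i)=(|\phi_{i_\ell}|^2-1)N(\mathbf i)$. Applying (C.2) to $V_\ell(\mathbf i)/n-\gamma N(\mathbf i)$ shows that these terms contribute $\gamma N_\ell+o(1)$.

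For $k<\ell$, write $\phi:=\phi_{i_k}$ and $P:=E_{i_{k+1}}\cdots E_{i_\ell}$. Then $P\phi=O_*(d^{\ell-k+1})$. The expansion of $\langle\phi,P\phi\rangle$ consists of $\pm|\phi|^2$ and products of at most $\ell-k+1$ inner products between distinct features. It is therefore $O_*(d^{\ell-k+1})$ as well.

Thus $E_{i_k}P\phi=O_*(d^{\ell-k+2})$. The first $k-1$ factors are independent of this vector, so $V_k(\mathbf i)=O_*(d^{\ell+1})$. By (C.2), these terms contribute a vector of norm $O(d/n)$. □

**Lemma S4** (The first position and the later positions)**.** *Up to $o(1)$ in $\|\cdot\|_n$, the vectors $A^j_{\ell,1}$ and $N^j_{\ell,1}$ are multiples of $\phi_j$. If $k\ge2$, the updates are compact and $\|B\|_n=O(1)$, then*

$$\langle B,A_{\ell,k}\rangle_n\to0,\qquad\langle B,N_{\ell,k}\rangle_n\to0.$$

*Proof.* We have

$$A^j_{\ell,1}=\frac1n\langle\phi_j,A^{-j}_{\ell-1}\rangle\phi_j-\frac1nA^{-j}_{\ell-1}.$$

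The last family has norm $O(n^{-1/2})$ by (C.1). The same argument treats $N_{\ell,1}$ for $\ell\ge2$, while $N^j_{1,1}=\xi_j\phi_j/n$.

For $k\ge2$, assign each index independently to one of $\ell$ equally likely classes $I_1,\dots,I_\ell$. Put $Z_m:=n^{-1}\sum_{i\in I_m}E_i$. A tuple has $i_m\in I_m$ for every $m$ with probability $\ell^{-\ell}$, so

$$A^j_{\ell,k}=\ell^\ell\,\mathbb E_{\rm classes}\Big[\frac{\mathbf 1_{\{j\in I_k\}}}nZ_1\cdots Z_{k-1}E_jv\Big],\qquad v:=Z_{k+1}\cdots Z_\ell w.$$

Fix the classes. The vector $v=O_*(1)$ is independent of $\phi_j$ for $j\in I_k$. Thus $E_jv=\zeta_j\phi_j-v$ with $\zeta_j=O_*(1)$. The term $-v$ contributes a family of norm $O(n^{-1/2})$. Lemma S1 treats the other term, uniformly in the classes, with $I=I_1$, $J=I_k$ and $G=Z_2\cdots Z_{k-1}$.

For $N_{\ell,k}$ with $k<\ell$, replace $Z_\ell w$ by $n^{-1}\sum_{i\in I_\ell}\xi_i\phi_i$, which is $O_*(1)$ by (A.3). For $k=\ell$, take $\zeta_j=\xi_j$. □

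# D Proof of the Exact Trade-off

### D.1 The lower bound

Define $\alpha_\ell$ and $c_\ell$ by

$$\gamma^\ell\alpha_\ell:=\lim\langle W,A_\ell\rangle_{\mathbb E},\qquad\sigma\gamma^\ell c_\ell:=\lim\langle W,N_\ell\rangle_{\mathbb E}.$$

The matrix $W$ depends only on $D$ and the independent seed. Lemma S3 therefore gives $\alpha_0=c_1$ and $\alpha_\ell=c_\ell+c_{\ell+1}$ for $\ell\ge1$.

Apply Bessel's inequality to $W-w$ and any finite collection of the vectors in Lemma S2. Exhausting the collection gives

$$\lim R_d\ge(1-c_1)^2+\sum_{\ell\ge1}\omega_\ell(c).$$

For $2\le k\le\ell$, identity (A.4) and Lemma S4 give

$$\langle B-\Delta,A_{\ell,k}\rangle_n\to\gamma^\ell\alpha_\ell,\qquad\langle B-\Delta,N_{\ell,k}\rangle_n\to\sigma\gamma^\ell c_\ell.$$

Bessel's inequality for these families yields $e\ge\sum_\ell(\ell-1)\omega_\ell(c)$. The sequence $c$ is thus feasible in (1), which proves Theorem 1(i).

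### D.2 Attaining the bound

Finitely supported sequences suffice in (1). If $e=0$, every feasible sequence vanishes after its first term. If $e>0$, truncate a feasible sequence after $L$ terms. This changes $\omega_L$ to at most $(1+\sigma^{-2})\omega_L(c)$, and $L\omega_L(c)\to0$. Both sums in (1) therefore converge to their original values. Multiplication by a factor tending to one restores the constraint.

For a finitely supported $c$, define the learner

$$W:=\sum_\ell c_\ell U_\ell,\qquad U_\ell:=n^{-\ell}\sum_{\mathbf i}E_{i_1}\cdots E_{i_{\ell-1}}\phi_{i_\ell}y_{i_\ell}.$$

The tuples range over the available observations, and $n$ is kept fixed after deletion. Since $\phi_iy_i=w+E_iw+\sigma\xi_i\phi_i$,

$$U_\ell=\tfrac{n-\ell+1}nA_{\ell-1}+A_\ell+\sigma N_\ell,\qquad U_\ell^{-j}=\tfrac{n-\ell}nA^{-j}_{\ell-1}+A^{-j}_\ell+\sigma N^{-j}_\ell.$$

It follows, with errors vanishing in the respective norms, that

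$$W=c_1w+\sum_{\ell\ge1}\big[(c_\ell+c_{\ell+1})A_\ell+\sigma c_\ell N_\ell\big]+o(1),$$

$$-\Delta=\sum_{\ell\ge1}\sum_{k=1}^\ell\big[(c_\ell+c_{\ell+1})A_{\ell,k}+\sigma c_\ell N_{\ell,k}\big]+o(1).$$

By Lemma S2, $R_d$ tends to the objective in (1), and $s_d\to\sum_\ell\ell\,\omega_\ell(c)<\infty$. Take $B^j$ to be the multiple of $\phi_j$ that Lemma S4 supplies for the terms of $\Delta^j$ with $k=1$. Then $e_d\to\sum_\ell(\ell-1)\omega_\ell(c)$. This proves Theorem 1(ii). □

### D.3 Proof of Corollary 2

At $e=0$, the objective is $(1-c_1)^2+(\gamma+\lambda)c_1^2$. Its minimizer gives the stated risk and learner.

Without the constraint, stationarity requires

$$c_{\ell-1}+(1+\gamma+\lambda)c_\ell+\gamma c_{\ell+1}=0\qquad(\ell\ge1),$$

with the convention $c_0=-1$. The sequence $c^*_\ell:=-(-\beta)^\ell$ solves these equations. The two roots defining $\beta$ have product $1/\gamma$, so $\chi<1$. Substitution gives

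$$\omega_\ell(c^*)=\beta(1-\beta)(1-\chi)\chi^{\ell-1}.$$

Hence $c^*$ has objective $1-\beta$ and constraint value $e_*$.

At any other $c$, the objective exceeds $1-\beta$ by $(c_1-c_1^*)^2+\sum_\ell\omega_\ell(c-c^*)$. Sequences whose objectives approach $1-\beta$ therefore converge coordinatewise to $c^*$. By Fatou's lemma, $\mathcal R(e)=1-\beta$ forces $e\ge e_*$.

Finally, the Bayes risk is $p^{-1}\mathbb E\operatorname{tr}[\lambda_d(\lambda_dI+S)^{-1}]$, where $\lambda_d:=\sigma^2p/n$. The spectrum of $S$ converges to the Marchenko–Pastur law (Lytova, 2017). The Bayes risk thus tends to $\lambda m$, where $m>0$ solves $m^{-1}=\lambda+(1+\gamma m)^{-1}$. Rearranging gives $\beta=1-\lambda m$. In particular, $\chi=\gamma(1-\lambda m)^2$, as in Anonymous (2027). □

# E Proof for General Responses

### E.1 One-step statistics

Let $\mathcal C$ consist of the measurable functions $\psi(u,y)$ bounded by a multiple of $1+|u|+|h(u,y)|$. Write $\psi_i:=\psi(u_i,y_i)$ and $b(\psi):=n^{-1}\sum_i\psi_i\phi_i$. Expectations of $\psi$ without an index refer to $(U,Y)$.

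Given the features, $(u_1,u_2)$ is Gaussian, with covariance tending to $I_2$ in probability. The pairs $(u_1,y_1)$ and $(u_2,y_2)$ therefore converge in total variation to independent copies of $(U,Y)$. Since $\psi_i=O_*(1)$, the empirical means of $\psi$ and $\psi^2$ converge in every $L^q$. By (A.2) and (A.3),

$$\limsup\|b(\psi)\|_{\mathbb E}^2\le C\,\mathbb E\psi^2.\tag{E.1}$$

For a bounded function $\psi$ of $y$ alone, we have the exact limits

$$\langle b(\psi),w\rangle_{\mathbb E}\to\mathbb E[U\psi],\qquad\|b(\psi)\|_{\mathbb E}^2\to\gamma\,\mathbb E\psi^2+(\mathbb E[U\psi])^2.\tag{E.2}$$

Only the off-diagonal terms of the second limit need an argument. Put $\tau_i:=|\phi_i|/d$, and let $\varrho$ be the cosine between $\phi_1$ and $\phi_2$. It is symmetric and independent of $\tau_1,\tau_2$, with $\mathbb E\varrho^2=1/p$ and $\mathbb E|\varrho|^3=O(p^{-3/2})$.

The Hermite expansion of the bounded function $u\mapsto\mathbb E[\psi\mid u]$ gives

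$$\mathbb E[\psi_1\psi_2\mid\text{features}]=m_0(\tau_1)m_0(\tau_2)+\varrho\,m_1(\tau_1)m_1(\tau_2)+O(\varrho^2),$$

where $m_0(\tau_i)=\mathbb E[\psi_i\mid\tau_i]$ and $\tau_im_1(\tau_i)=\mathbb E[u_i\psi_i\mid\tau_i]$. Multiplying by $\langle\phi_1,\phi_2\rangle=p\tau_1\tau_2\varrho$ and averaging gives $(\mathbb E[u_1\psi_1])^2+o(1)$. This proves (E.2).

Since $\mathbb E[Ut]=\mathbb Et^2=\kappa$, (E.2) gives the limiting risks in Theorem 3. Stability and exact rank-one deletion follow directly from the form of the learner.

### E.2 The constraint imposed by compact updates

Define

$$\alpha:=\lim\langle W,w\rangle_{\mathbb E},\qquad\Lambda(\psi):=\lim\langle W,b(\psi)\rangle_{\mathbb E}.$$

By (E.1), $\Lambda$ extends to a continuous linear functional on $L^2(U,Y)$. The posterior score $-pw+\sum_jh_j\phi_j$ has mean zero given $D$, so

$$\Lambda(h)=\gamma\alpha.\tag{E.3}$$

Let $a(u,y):=\vartheta(u)\mathbf 1_{\{y\in F\}}$, where $F$ is measurable, $\vartheta\in C_c^1(\mathbb R)$ and $|\vartheta|\le1$. Define $\mathcal Aa:=ua-\partial_ua-ha$. Integration by parts under the posterior, in direction $\phi_i$, gives

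$$\mathbb E\big[pu_ia_i-|\phi_i|^2(\partial_ua_i+h_ia_i)\,\big|\,D\big]=\mathbb E\Big[a_i\sum_{j\ne i}h_j\langle\phi_i,\phi_j\rangle\,\Big|\,D\Big].$$

All these functions are integrable by Assumption 2, so no boundary term occurs.

Multiply by $\langle W,\phi_i\rangle/(np)$, sum over $i$ and take expectations. By (A.3) and $|\phi_i|^2/p\to1$, the left side tends to $\Lambda(\mathcal Aa)$. Writing $\phi_i\phi_i^\top=E_i+I$, the right side equals

$$\Big\langle W,\sum_jT^j\Big\rangle_{\mathbb E}+\frac1p\sum_j\mathbb E\Big[h_j\langle W,\phi_j\rangle\,\frac1n\sum_{i\ne j}a_i\Big],\qquad T^j:=\frac{h_j}{pn}\sum_{i\ne j}a_iE_i\phi_j.$$

The second term tends to $\alpha\,\mathbb Ea$, by (A.3), convergence of the empirical mean, and (E.3).

The family $T$ has bounded norm. It satisfies the centering condition of (A.4) because $\mathbb E[h\mid u]=0$. A random partition into two classes, as in Lemma S4, expresses $T$ as four times an average of families covered by Lemma S1, with $G=I_p$ and $\zeta_j=nh_j/p$. Thus $\langle B,T\rangle_n\to0$. Since $e_d\to0$, (A.4) shows that the first term vanishes. We obtain

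$$\Lambda(\mathcal Aa)=\alpha\,\mathbb Ea.\tag{E.4}$$

### E.3 Solving the constraint

Let $\pi(u,y)$ be the density of $(U,Y)$. Then $\mathcal Aa=-\partial_u(a\pi)/\pi$, so $\mathbb E[U\mathcal Aa]=\mathbb Ea$. By the Riesz theorem, there is $k\in L^2(U,Y)$ such that

$$\Lambda(\psi)=\alpha\,\mathbb E[U\psi]+\mathbb E[k\psi]\quad\text{for all }\psi.\tag{E.5}$$

Equation (E.4) says that $k$ is orthogonal to every $\mathcal Aa$. Vary $F$, and let $\vartheta$ range over a countable dense family. For almost every $y$, we obtain

$$\int k(u,y)\,\partial_u\big(\vartheta(u)\pi(u,y)\big)\,du=0\quad\text{for all }\vartheta\in C_c^1.$$

Since $\pi(\cdot,y)$ is positive and $C^1$, the distributional derivative of $k(\cdot,y)$ vanishes. Hence $k$ depends only on $y$.

We have $\mathbb E[Uh]=0$, and integrating $\partial_u\pi=(h-u)\pi$ gives $\mathbb E[h\mid Y]=t(Y)$. Taking $\psi=h$ in (E.5) and using (E.3) therefore gives $\mathbb E[kt]=\gamma\alpha$. Taking $\psi=t$ then gives

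$$\Lambda(t)=(\kappa+\gamma)\alpha.$$

Let $\nu:=\lim\|W\|_{\mathbb E}$. Cauchy–Schwarz and (E.2), applied to $t_L$ as $L\to\infty$, give $|\Lambda(t)|\le\nu\sqrt{\kappa(\kappa+\gamma)}$. Hence $|\alpha|\le\nu\sqrt{\kappa/(\kappa+\gamma)}$, and

$$\lim R_d\ge1-2\alpha+\nu^2\ge\frac\gamma{\gamma+\kappa}.$$

This proves Theorem 3. □

# F Rounding in the Rank Metric

### F.1 The construction

Let the seed be a Poisson process of unit intensity on $\mathbb R^d\times\mathbb R_+$, with the last coordinate regarded as time. Round each row to the earliest point within distance $\eta/\sqrt d$. The row error is uniform in that ball. The matrix error is therefore centered and has norm at most $\eta$.

Two rows are rounded differently only if the earliest point in the union of their balls lies in the symmetric difference. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. For rows at distance $a$, this event thus has probability at most $2da/\eta$. Summing over rows and using Cauchy–Schwarz gives

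$$\mathbb E\operatorname{rank}\big(\Psi(W)-\Psi(W')\big)\le\frac{2d^{3/2}}\eta|W-W'|.\tag{F.1}$$

The posterior means given the full and retained samples satisfy

$$W-W_{-j}=\frac{y_j-\langle W_{-j},\phi_j\rangle}n(\lambda_dI+S)^{-1}\phi_j.$$

The residual has second moment at most $1+\sigma^2$, and $n\lambda_d=\sigma^2d^2$. Hence $\mathbb E|W-W_{-j}|\le\sqrt{1+\sigma^2}/(\sigma^2d)$. Together with (F.1), this proves both upper bounds of Theorem 4.

### F.2 Smoothing a map into subspaces

Let $\Psi$ be an $\eta$-rounding, and let $r$ be its supremum in the definition of $r(\delta,\eta)$. By rescaling, assume $\eta=d/20$, and put $\tau:=\delta/d$. Let $Y,G$ be independent $d\times d$ standard Gaussian matrices. Define

$$\Gamma(Y):=\{(a,\Psi(Y)a/\sqrt d):a\in\mathbb R^d\}\subset\mathbb R^{2d}.$$

On subspaces, use the metric

$$\operatorname{dist}(V,V'):=\dim V+\dim V'-2\dim(V\cap V').$$

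For the graphs of two matrices, it is twice the rank of their difference. Put $\rho(Y):=\mathbb E_G\operatorname{dist}(\Gamma(Y),\Gamma(Y+\tau G))$. Dividing a segment into pieces of length at most $\delta$ gives

$$\mathbb E_{Y,\rm seed}\,\rho(Y)\le2r\,\mathbb E\lceil\tau|G|/\delta\rceil\le4r.\tag{F.2}$$

Now fix the seed. Let $g_V(Y):=\mathbb E_G\dim(V\cap\Gamma(Y+\tau G))$. For each $s\in\mathbb R$, choose a subspace $V_s(Y)$ that maximizes

$$g_V(Y)-s\dim V.$$

A maximizer exists by upper semicontinuity on the compact Grassmannians. It is $\mathbb R^{2d}$ for $s<0$ and $\{0\}$ for $s>1$.

**Lemma S5.** *If $s-s'>|Y-Y'|/\tau$, then $V_s(Y)\subseteq V_{s'}(Y')$. For $s\in[1/4,3/4]$, we have $\operatorname{dist}(V_s(Y),\Gamma(Y))\le3\rho(Y)$.*

*Proof.* Write $V:=V_s(Y)$, $V':=V_{s'}(Y')$ and $k:=\dim V-\dim(V\cap V')$. The function $g_V-g_{V\cap V'}$ is a Gaussian average of a function with values in $[0,k]$. The total variation bound for Gaussian shifts makes it $(k/\tau)$-Lipschitz.

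The inclusion $(V\cap\Gamma)+(V'\cap\Gamma)\subseteq(V+V')\cap\Gamma$ gives $g_V-g_{V\cap V'}\le g_{V+V'}-g_{V'}$. Optimality of $V$ and $V'$ therefore yields

$$sk\le(g_V-g_{V\cap V'})(Y)\le(g_{V+V'}-g_{V'})(Y')+\frac{k|Y-Y'|}\tau\le k\Big(s'+\frac{|Y-Y'|}\tau\Big).$$

Hence $k=0$.

For the second claim, write $\Gamma':=\Gamma(Y+\tau G)$. The subspace $V_s(Y)$ minimizes

$$\mathbb E_G\big[s\big(\dim V-\dim(V\cap\Gamma')\big)+(1-s)\big(d-\dim(V\cap\Gamma')\big)\big].$$

This expression is at least $\frac14\mathbb E_G\operatorname{dist}(V,\Gamma')$, and it equals $\rho(Y)/2$ at $V=\Gamma(Y)$. The triangle inequality completes the proof. □

### F.3 The divergence of the smoothed map

Let $P_V$ denote orthogonal projection onto $V$. By Lemma S5, the subspaces $V_s(Y)$ decrease with $s$. The symmetric matrix $\Xi(Y):=\int_0^1P_{V_s(Y)}\,ds$ therefore has eigenvalues

$$\mu_k(Y)=\sup\{s:\dim V_s(Y)\ge k\},\qquad1\le k\le2d.$$

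If $s$ is not an eigenvalue, $V_s(Y)$ is spanned by the eigenvectors with eigenvalue above $s$. Each $\mu_k$ is $(1/\tau)$-Lipschitz by Lemma S5.

Let $K$ be the distribution function of the triangular density on $[1/4,3/4]$, so that $0\le K'\le4$. Define

$$Q(Y):=K(\Xi(Y))=\int K'(s)P_{V_s(Y)}\,ds.$$

For $\epsilon>|Y-Y'|/\tau$, Lemma S5 gives

$$K(\Xi(Y)-\epsilon I)\preceq Q(Y')\preceq K(\Xi(Y)+\epsilon I).$$

Thus $Q$ is Lipschitz, whatever maximizers were chosen.

At almost every $Y$, all the $\mu_k$ are differentiable, and equal eigenvalues have equal gradients. The latter holds because a Lipschitz function has zero gradient almost everywhere on its zero set. Fix such a $Y$.

If $s$ lies strictly between two consecutive distinct eigenvalues, Lemma S5 gives $V_s(Y')=V_s(Y)$ for all $Y'$ close to $Y$. Each eigenspace of $\Xi(Y)$ is therefore invariant under $\Xi(Y')$. Within each eigenspace, the eigenvalues agree to first order. For an orthonormal eigenbasis $(q_k)$ of $\Xi(Y)$, the derivative in a direction $H$ is consequently

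$$\partial_HQ(Y)=\sum_kK'(\mu_k)\langle\nabla\mu_k,H\rangle\,q_kq_k^\top.$$

Only eigenvalues in $(1/4,3/4)$ contribute. Their number is at most $\dim V_{1/4}(Y)-\dim V_{3/4}(Y)\le6\rho(Y)$.

Regard the lower-left $d\times d$ block $Q^{21}$ as a vector field on $\mathbb R^{d\times d}$. Then

$$\operatorname{div}Q^{21}=\sum_kK'(\mu_k)\big\langle\nabla\mu_k,(q_kq_k^\top)^{21}\big\rangle\le\frac{24\rho(Y)}\tau.$$

Gaussian integration by parts gives

$$\mathbb E_Y\langle Q^{21}(Y),Y\rangle\le\frac{24}\tau\,\mathbb E_Y\rho(Y).\tag{F.3}$$

### F.4 Accuracy forces a large divergence

Write $P(M)$ for the projection onto the graph of $M$. We use two inequalities:

$$|P_V-P_{V'}|^2\le\operatorname{dist}(V,V'),\qquad|P(M)-P(M')|\le\sqrt2\,|M-M'|.$$

The first follows from $\operatorname{tr}(P_VP_{V'})\ge\dim(V\cap V')$. For the second, let $O:=\binom IM(I+M^\top M)^{-1/2}$. Then $|P(M)-P(M')|^2=2|(I-P(M'))O|^2$, and $I-P(M')$ annihilates $\binom I{M'}$.

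These inequalities and Lemma S5 give

$$|Q(Y)-P(Y/\sqrt d)|\le\sqrt{3\rho(Y)}+\sqrt{2/d}\,|\Psi(Y)-Y|.\tag{F.4}$$

Let $\varsigma_k$ be the singular values of $Y/\sqrt d$. We have $\mathbb E\sum_k\varsigma_k^2=d$ and $\mathbb E\sum_k\varsigma_k^4=2d+1$. Since $P(M)^{21}=M(I+M^\top M)^{-1}$, Cauchy–Schwarz gives

$$\mathbb E\langle P(Y/\sqrt d)^{21},Y\rangle=\sqrt d\ \mathbb E\sum_k\frac{\varsigma_k^2}{1+\varsigma_k^2}\ge\frac{d^{5/2}}{3d+1}\ge\frac{d^{3/2}}4.\tag{F.5}$$

Combine (F.3)–(F.5) for each seed, using $\mathbb E|Y|^2=d^2$. Averaging over seeds with Jensen's inequality and (F.2) yields

$$\frac{d^{3/2}}4\le d\sqrt{12r}+\sqrt{2d}\,\eta+\frac{96r}\tau.$$

If $r\le d/2000$, the first two terms on the right sum to less than $0.15\,d^{3/2}$. Since $\tau=\delta/(20\eta)$, it follows that

$$r\ge\frac{\tau d^{3/2}}{960}=\frac{d^{3/2}\delta}{19200\,\eta}.$$

Otherwise $r>d/2000$. Either case gives the lower bound of Theorem 4. □
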